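\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\OO}{\mathcal O}
\newcommand{\mm}{\mathfrak m}

\title{Low-rank features force unions of surfaces\\ in high dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Points on a union of low dimensional algebraic surfaces have a band-limited feature matrix of low rank. We prove the converse, for exact rank and complex algebraic surfaces, with constants independent of the ambient dimension. At bandwidth $K$, give a surface of dimension $v$ and degree $\delta$ the weight $\delta K^v$. Suppose the features of an arbitrary data set have rank $r\le K^d$, where $K\ge 2^{d+1}(d+1)!$. Then the null space of the feature matrix defines a union of surfaces and points of total weight at most $(d+1)!\,r$, and no union of weight below $2r/3$ contains the data. The key step shows that a generic projection of the data to dimension $d+1$ preserves the least weight of a cover exactly. We also obtain a density theorem for interpolation: up to factors polynomial in $\log N$, the bandwidth needed to fit arbitrary values at $N$ points is their largest density on a surface.
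\end{abstract}

\section{Introduction}

Kernel low-rank methods denoise or complete a data set by asking that its nonlinear features span a small subspace \cite{PJ,OWNB}. The justification offered is geometric. Zou and Jacob \cite{ZJ,ZJ2} model the data as samples of the zero set of a band-limited function, compute the rank of the exponential features of such samples, and use it to recover the surface and to represent functions on it. Rank bounds for other varieties appear in \cite{OWNB,AP}. These results pass from a surface to a rank. An algorithm observes only the rank, so it needs the opposite implication. That implication is useful in high dimensions only if its constants do not grow with the dimension.

The purpose of this paper is to determine, for data on which no model is imposed, \textbf{(a)} what geometry is forced by a low feature rank, and \textbf{(b)} what bandwidth is needed to represent arbitrary values on the data. For (a), Theorem~\ref{main} shows that the rank and the least weight of a union of surfaces through the data agree up to a factor $\frac32 m!$. Here $m$ is an effective dimension read off from the rank, about $\log r/\log K$ when $K$ is large. For (b), Theorem~\ref{interp} shows that, up to logarithmic factors, interpolation fails only when some surface carries too many samples.

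In a fixed ambient dimension, converses of this type follow from the lower bounds on Hilbert functions of Chardin and Philippon \cite{CP}; see also Walsh \cite{Wa}. Their constants depend on that dimension. Other converses assume maximal growth of the Hilbert function \cite{BGM}, or treat Cayley--Bacharach sets on curves \cite{Pi,Ba,Wang}. When the null space defines a finite set, the question falls under the Eisenbud--Green--Harris conjecture \cite{EGH}, for which a proof in characteristic zero has been announced \cite{OAI}. We do not use it, and we do not see how to obtain from it a bound on components below the top dimension. For interpolation, the Segre bound \cite{NT} is dimension free. It uses only linear subspaces, and can exceed the true bandwidth by a power of $N$.

The present work goes beyond these results in three ways. \textbf{(i)} The data set is arbitrary, and surfaces of all dimensions may occur together with outliers. \textbf{(ii)} No constant depends on the ambient dimension. \textbf{(iii)} Surfaces found in a generic projection of the data are lifted back with no loss of degree, under an explicit condition. Some condition is needed, because a generic projection of a finite set can lie on unexpected curves \cite{geproci}.

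\section{Background}

For $\mathbf x\in[0,1)^n$ let
\[
\phi_K(\mathbf x)=\big[\exp(\mathrm j2\pi\,\mathbf k^T\mathbf x)\big]_{\mathbf k\in\{-K,\dots,K\}^n},
\]
and let $\Phi_K(X)$ be the matrix with columns $\phi_K(\mathbf x)$, $\mathbf x\in X$. Its rank is that of the Gram matrix of the Dirichlet kernel $k(\mathbf x,\mathbf y)=\phi_K(\mathbf x)^H\phi_K(\mathbf y)$. Each value of this kernel costs $O(n)$ operations.

We identify $\mathbf x$ with the point $[\phi_1(\mathbf x)]$ of the complex projective space $\PP^D$, $D=3^n-1$. The entries of $\phi_K$ are the products of $K$ entries of $\phi_1$. Hence functions of bandwidth $K$ are the restrictions of forms (homogeneous polynomials) of degree $K$, and the rank of $\Phi_K(X)$ is the Hilbert function
\[
h_X(K)=\dim\big(\{\text{forms of degree }K\}/\{\text{those vanishing on }X\}\big).
\]
This function is nondecreasing in $K$. From now on $X$ is any nonempty subset of any $\PP^D$. The embedding $\mathbf x\mapsto[1:\mathbf x]$ shows that polynomial kernels are covered as well.

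\begin{defn}
A \emph{surface} is an irreducible closed subvariety $V\subset\PP^D$ of any dimension. Points are included and have degree one. The \emph{weight} of $V$ is
\[
w_K(V)=\deg V\cdot K^{\dim V}.
\]
The weight of a finite union of surfaces is the sum of the weights of its irreducible components. A \emph{cover} of $X$ is such a union containing $X$, and $\kappa_K(X)$ is the least weight of a cover. The \emph{closure} $[X]_K$ is the common zero set of the forms of degree $K$ that vanish on $X$.
\end{defn}

The weight of $V$ is the number of points in which it meets $\dim V$ general zero sets of bandwidth $K$. The closure is what the null space method of \cite{ZJ} returns: it consists of the points whose features lie in the span of the features of $X$. A form of degree $j\le K$ that vanishes on $X$ also vanishes on $[X]_K$, as one sees by multiplying it by powers of linear forms. Thus
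\begin{equation}\label{same}
h_{[X]_K}(j)=h_X(j)\quad\text{and}\quad [X]_K\subset[X]_j\qquad(j\le K).
\end{equation}

\begin{lem}\label{bez}
Let $V$ be a surface and $K\ge1$.
\begin{enumerate}
\item[(a)] If a form $F$ of degree at most $K$ does not vanish on $V$, then $w_K(V\cap\{F=0\})\le w_K(V)$.
\item[(b)] If $Y$ is a common zero set of forms of degree $K$, then $\kappa_K(Y)=w_K(Y)$.
\item[(c)] $h_V(K)\le w_K(V)+\dim V$. Consequently $h_X(K)\le\frac32\kappa_K(X)$ for $K\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is B\'ezout's inequality. We refer to replacing a member $V$ of a cover by the components of $V\cap\{F=0\}$ as a \emph{cut}. Every sequence of cuts terminates, because dimensions drop.

For (b), cut any cover of $Y$ by the equations of $Y$ until all its members lie in $Y$. Every component of $Y$ is then a member.

For (c), the image of $V$ under the degree $K$ Veronese map has degree $w_K(V)$ and spans a projective space of dimension $h_V(K)-1$. Its degree is at least its codimension in that span plus one \cite[Lecture 18]{Ha}. Finally, sum over an optimal cover and use $v\le K^v/2$ for $K\ge2$.
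\end{proof}

The Zariski closure $T$ of $[0,1)^n$ in $\PP^D$ is a Segre--Veronese variety, which is defined by quadrics. For $K\ge2$, cuts therefore move any cover of band-limited data into $T$. All results below remain true if only surfaces inside $T$ are allowed.

\section{Surface recovery from samples}

The following result says that a low feature rank can only come from a union of surfaces of small weight.

\begin{thm}\label{main}
Let $X\subset\PP^D$ be any nonempty set, finite or not. Let $K\ge2$ and $r=h_X(K)$, and let $m\ge1$ be an integer such that
\begin{equation}\label{H}
h_X(\lceil K/2\rceil)<\binom{\lceil K/2\rceil+m}{m}.
\end{equation}
Then every component of $[X]_K$ has dimension less than $m$, and
\begin{equation}\label{rk}
\tfrac23\,r\ \le\ \kappa_K(X)\ \le\ w_K([X]_K)\ \le\ m!\;r .
\end{equation}
If $r\le K^d$ and $K\ge2^{d+1}(d+1)!$, then \eqref{H} holds with $m=d+1$.
\end{thm}

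For example, let $K=100$ and $r=20000$. Since $\binom{53}{3}=23426$, we may take $m=3$. The data then lie on two dimensional surfaces of total degree $\delta_2$, curves of total degree $\delta_1$, and $\delta_0$ further points, where
\[
10^4\delta_2+10^2\delta_1+\delta_0\le120000 .
\]
This holds for every ambient dimension and every number of samples.

The constant $m!$ cannot be lowered below $(m-1)!$. Indeed, $X=[0,1)^{m-1}$ has rank $(2K+1)^{m-1}$ and weight $(m-1)!\,(2K)^{m-1}$, and it satisfies \eqref{H} for large $K$.

We first prove the upper bound for data in $\PP^m$, and then reduce the general case to this one.

\subsection{Data in a low dimensional space}

\begin{prop}\label{low}
Every nonempty $S\subset\PP^m$ satisfies $w_K([S]_K)\le m!\,h_S(K)$.
\end{prop}

The last step of the proof is the monomial count that underlies Lech's inequality \cite{Le}.

\begin{proof}
Let $V_1,\dots,V_s$ be the components of $[S]_K$, and choose an affine chart $\CC^m$ that meets all of them. For each $i$ choose a list $u_i$ of $\dim V_i$ general forms of degree $K$. By Bertini's theorem they cut $V_i$ in a set $P_i$ of $w_K(V_i)$ distinct points, which lie in the chart and on no other component. Put $P=\bigcup P_i$, so that $|P|=w_K([S]_K)$.

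We work in $R=\CC[z_1,\dots,z_m]$. Let $I$ be the ideal of $P$. Let $f$ be a finite list spanning the dehomogenized forms of degree $K$ that vanish on $S$. Put $J=(f)$ and $Q_i=J+(u_i)$, and write $(\OO_q,\mm_q)$ for the local ring at $q$.

\emph{Claim.} There is a constant $C$ such that, for every $t\ge1$, polynomials of degree at most $Kt+C$ span
\[
M=R/I^t=\bigoplus_{q\in P}\OO_q/\mm_q^t .
\]

Each $p\in P_i$ is an isolated zero of $Q_i$, so $\OO_p/Q_i\OO_p$ has finite dimension. Take a polynomial that vanishes on $P_i\setminus\{p\}$ and on all $V_l$ with $l\ne i$, but not at $p$. By the Nullstellensatz, a power of it lies in $Q_i\OO_q$ for $q\in P_i\setminus\{p\}$ and in $J\OO_q$ for $q\in P\setminus P_i$. Multiplying a spanning set by this power gives a finite set $B_p\subset R$ that spans $\OO_p/Q_i\OO_p$ and whose elements have the same two membership properties. Let $C$ bound the degrees in all the sets $B_p$.

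Filter $M$ by the submodules
\[
M_{a,c}=\bigoplus_i\bigoplus_{q\in P_i}(J^aQ_i^c+J^{a+1})\,\OO_q/\mm_q^t ,
\]
ordered lexicographically in $(a,c)$. We have $M_{0,0}=M$, $M_{a,t-a}=M_{a+1,0}$ and $M_{t,0}=0$. The summand of $M_{a,c}/M_{a,c+1}$ at $p\in P_i$ is annihilated by $Q_i$. It is generated by the products $f^\alpha u_i^\beta$ with $|\alpha|=a$ and $|\beta|=c$. It is therefore spanned over $\CC$ by the polynomials $f^\alpha u_i^\beta b$ with $b\in B_p$. By the choice of $B_p$, these polynomials lie in $M_{a,c}$ and are zero in all other summands of the quotient. Since only $a+c<t$ occurs, their degrees are at most $Kt+C$. This proves the claim.

Fix a monomial order that refines the degree. Call a monomial \emph{standard} for an ideal if it is not the leading monomial of an element of that ideal. The ideal $I^t$ has
\[
|P|\binom{t+m-1}{m}\ge \frac{|P|\,t^m}{m!}
\]
standard monomials, and by the claim all have degree at most $Kt+C$.

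If $z^\gamma$ is standard for $I^t$, then $z^{\lfloor\gamma/t\rfloor}$ is standard for $I$. Otherwise its $t$-th power would be a leading monomial of $I^t$ dividing $z^\gamma$. For $t>C$, the monomial $z^{\lfloor\gamma/t\rfloor}$ has degree at most $K$. The ideal $I$ has $h_P(K)\le h_S(K)$ standard monomials of degree at most $K$, and the map $\gamma\mapsto\lfloor\gamma/t\rfloor$ is at most $t^m$ to one. Hence $|P|\,t^m/m!\le t^m h_S(K)$.
\end{proof}

\subsection{Lifting surfaces through a generic projection}

A matrix $A\in\CC^{(m+1)\times(D+1)}$ defines a projection $p\mapsto Ap$ to $\PP^m$. \emph{Generic} means outside a proper algebraic set of matrices, so a Gaussian matrix is generic with probability one. For finite $X$, a generic $A$ is defined and injective on $X$. Forms in $Ap$ are forms in $p$, so $h_{AX}\le h_X$.

\begin{lem}\label{lift}
Let $X\subset\PP^D$ be finite and $m\ge1$. For generic $A$ the following holds. Let $X'\subset X$ be nonempty, and let $e$ be the least degree of a nonzero form vanishing on $AX'$. If a surface $V\subset\PP^m$ satisfies
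\[
AX'\subset V\subset[AX']_{2e-1},
\]
then $X'$ lies on a surface $W\subset\PP^D$ with the same dimension and degree as $V$.
\end{lem}

The idea is to differentiate an equation of $AX'$ with respect to $A$. The derivative reveals the coordinates that the projection discarded. Differentiation in the parameters of a family is a familiar tool \cite{EKL}, and \eqref{whit} below is a form of Whitney's condition (a).

\begin{proof}
There are finitely many subsets $X'$, so we may fix one. Represent its points by vectors $p\in\CC^{D+1}$.

Treat the entries of $A$ as indeterminates. Choose a nonzero polynomial $F(A,z)$, homogeneous in $z\in\CC^{m+1}$ of the least possible degree, such that
\begin{equation}\label{ident}
F(A,Ap)=0\qquad\text{for all $A$ and all }p\in X'.
\end{equation}
The evaluation matrices have their generic rank for generic $A$. For such $A$ we have $F(A,\cdot)\neq0$, and its degree is the number $e$ of the statement.

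\emph{Step 1: limits of normals.} Let $\mathcal N$ be the closure of the set of tuples
\[
(A,z,\alpha,\zeta)=(A,z,\lambda\,\partial_AF,\lambda\,\partial_zF),\qquad F(A,z)=0,\quad dF(A,z)\ne0,\quad\lambda\in\CC .
\]
The Zariski and Euclidean closures agree, and $\mathcal N$ is invariant under scaling of $(\alpha,\zeta)$. We claim that for generic $A$, every point of $\mathcal N$ over $A$ satisfies
\begin{equation}\label{whit}
\zeta=0\ \Rightarrow\ \alpha=0,\qquad\qquad z=Ap,\ p\in X'\ \Rightarrow\ \alpha=-\zeta p^T .
\end{equation}

The one-form $\theta=\sum\alpha_{il}\,dA_{il}+\sum\zeta_i\,dz_i$ equals $\lambda\,dF=0$ on a dense open part of $\mathcal N$. Its pullback to a resolution of singularities of $\mathcal N$ therefore vanishes identically. Any irreducible subvariety $\mathcal T\subset\mathcal N$ is dominated by a component of its preimage in the resolution. By generic smoothness, $\theta$ restricts to zero on a dense open part of $\mathcal T$.

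Apply this to the finitely many components $\mathcal T$ of $\mathcal N\cap\{\zeta=0\}$ and of $\mathcal N\cap\{z=Ap\}$. On them $\theta$ equals $\alpha\cdot dA$ and $(\alpha+\zeta p^T)\cdot dA$, respectively. If $\mathcal T$ dominates the space of matrices, the projection to that space is generically a submersion, so the coefficient of $dA$ vanishes on $\mathcal T$. The remaining components lie over a proper algebraic set of matrices. This proves \eqref{whit}.

\emph{Step 2: an inverse of the projection.} Fix a generic $A$ and put
\[
F_i(z)=\frac{\partial F}{\partial z_i}(A,z),\qquad G_i(z)=-\Big(\frac{\partial F}{\partial A_{il}}(A,z)\Big)_{l=0}^{D}.
\]
Differentiating \eqref{ident} with respect to $A_{il}$ gives
\[
G_i(Ap)=F_i(Ap)\,p\qquad(p\in X').
\]
Hence the form $F(A,\cdot)$, and all entries of
\[
AG_i(z)-F_i(z)\,z\qquad\text{and}\qquad F_k(z)G_i(z)-F_i(z)G_k(z),
\]
vanish on $AX'$. Their degrees are $e$, $e$ and $2e-1$, so they vanish on $V$.

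Some $F_i$ is a nonzero form of degree $e-1$. By the minimality of $e$, it does not vanish on all of $AX'\subset V$. The set $U$ of nonzero points of the affine cone over $V$ at which $\nabla_zF\ne0$ is therefore dense in that cone. On $U$, the formula $\sigma=G_i/F_i$ does not depend on the choice of $i$ with $F_i\ne0$. It defines a regular map, homogeneous of degree one, with
\[
G_i=F_i\,\sigma\quad\text{for all }i,\qquad A\sigma(z)=z .
\]
Let $\widehat W$ be the closure of $\sigma(U)$. It is the cone over a surface $W\subset\PP^D$.

\emph{Step 3: the degree of $W$ and the points on it.} For $z\in U$ put $\zeta=\nabla_zF/|\nabla_zF|$. Then
\[
(A,\ z,\ -\zeta\,\sigma(z)^T,\ \zeta)\in\mathcal N .
\]
Suppose $\sigma$ were unbounded on $U\cap\{|z|=1\}$. Dividing the covector by $|\sigma(z)|$ and passing to a limit would give a point of $\mathcal N$ with $\zeta=0$ and $|\alpha|=1$. This contradicts \eqref{whit}. Hence $|\sigma(z)|\le C|z|$, and so $|y|\le C|Ay|$ for all $y\in\widehat W$.

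The projection is therefore a morphism $W\to V$, defined everywhere by linear forms. It is birational, with inverse $\sigma$. It follows that $W$ and $V$ have the same dimension and degree.

Finally let $p\in X'$, and let $z\to Ap$ within $U$. Along a subsequence, $\sigma(z)\to q\in\widehat W$ and $\zeta\to\zeta_0\ne0$. By \eqref{whit}, $\zeta_0q^T=\zeta_0p^T$. Thus $p=q$ lies on $W$, even if $Ap$ is a singular point of $V$.
\end{proof}

\begin{thm}\label{proj}
Let $X\subset\PP^D$ be finite and satisfy \eqref{H}. Then, for a generic projection $A$ to $\PP^m$,
\[
\kappa_K(AX')=\kappa_K(X')\qquad\text{for every }X'\subset X .
\]
\end{thm}

\begin{proof}
A linear projection does not increase the dimension or the degree of a surface. Hence $\kappa_K(AX')\le\kappa_K(X')$.

By \eqref{H} and $h_{AX}\le h_X$, a nonzero form of degree $\lceil K/2\rceil$ vanishes on $AX$. So the number $e$ of Lemma~\ref{lift} satisfies $2e-1\le K$ for every nonempty subset of $X$.

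Take an optimal cover of $AX'$. Discard any member that contains no point of $AX'$. If a member $V$ is not contained in $[V\cap AX']_K$, cut it by a form of degree $K$ that vanishes on $V\cap AX'$ but not on $V$. The result is again a cover, and its weight is no larger. When this process stops, every member satisfies
\[
V\cap AX'\subset V\subset[V\cap AX']_K .
\]
By \eqref{same}, Lemma~\ref{lift} applies to $V$ and the subset $\{p\in X':Ap\in V\}$. The lifted surfaces cover $X'$ and have the same weights.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

The first inequality in \eqref{rk} is Lemma~\ref{bez}(c), and the second holds because $[X]_K$ is a cover.

Put $Y=[X]_K$ and $B=w_K(Y)$. Choose a finite set $X_1\subset Y$ such that every form of degree $B$ vanishing on $X_1$ vanishes on $Y$. A union of weight at most $B$ has total degree at most $B$, so it is a common zero set of forms of degree $B$. If it contains $X_1$, it therefore contains $Y$. With Lemma~\ref{bez}(b), this gives $\kappa_K(X_1)=\kappa_K(Y)=B$.

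By \eqref{same}, $h_{X_1}(j)\le h_X(j)$ for $j\le K$, so $X_1$ satisfies \eqref{H}. Theorem~\ref{proj} and Proposition~\ref{low} now give
\[
B=\kappa_K(X_1)=\kappa_K(AX_1)\le m!\,h_{AX_1}(K)\le m!\,r .
\]

A surface of dimension $v$ projects onto $\PP^v$, so its Hilbert function in degree $j$ is at least $\binom{j+v}{v}$. Together with \eqref{same} and \eqref{H}, this shows that the components of $Y$ have dimension less than $m$.

For the last assertion, let $m=d+1$ and $K\ge2^m m!$. Then
\[
\binom{\lceil K/2\rceil+m}{m}>\frac{(K/2)^m}{m!}\ge K^{d}\ge r. \qquad\qed
\]

\subsection{Testing the surface model}

Theorem~\ref{main} turns the rank of the kernel matrix into a test for the surface model. Unlike the manifold test of \cite{FMN}, it requires exact data.

\begin{cor}
Let $K\ge2$, let $r_0<\binom{\lceil K/2\rceil+m}{m}$ be a positive integer, and let $0<\varepsilon,\eta<1$. Draw
\[
N\ge\varepsilon^{-1}\max\{2r_0+2,\ 8\log(1/\eta)\}
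\]
independent samples from a distribution $\mathbb Q$ on $[0,1)^n$, and accept if their kernel matrix has rank at most $r_0$.
\begin{enumerate}
\item[(a)] If $\mathbb Q$ is carried by a union of weight at most $2r_0/3$, the test accepts almost surely.
\item[(b)] If every union of weight at most $m!\,r_0$ has probability at most $1-\varepsilon$, the test rejects with probability at least $1-\eta$.
\end{enumerate}
The test uses $O(N^2n+N^3)$ exact operations.
\end{cor}

\begin{proof}
Part (a) is Lemma~\ref{bez}(c). For (b), reveal the samples one at a time. While their rank is at most $r_0$, their closure has weight at most $m!\,r_0$. The next sample falls outside it, and so raises the rank, with conditional probability at least $\varepsilon$. The acceptance probability is therefore at most the probability that a binomial variable with parameters $N,\varepsilon$ is at most $r_0\le N\varepsilon/2$. By Chernoff's bound this is at most $e^{-N\varepsilon/8}$.
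\end{proof}

\section{Local representation of functions}

Let $\mathbf x_1,\dots,\mathbf x_r$ be anchor points with linearly independent features, and let $\mathbf K$ be their kernel matrix. The two layer network of \cite{ZJ} represents $f=\mathbf a^T\phi_K$ by
\[
\hat f(\mathbf x)=[f(\mathbf x_1)\ \cdots\ f(\mathbf x_r)]\ \mathbf K^{-1}\ [k(\mathbf x_1,\mathbf x)\ \cdots\ k(\mathbf x_r,\mathbf x)]^T .
\]
This equals $\mathbf a^T\Pi\,\phi_K(\mathbf x)$, where $\Pi$ is the orthogonal projector onto the span of the anchor features. The network is thus exact for all $f$ precisely at the points of the closure of its anchors. Under \eqref{H}, Theorem~\ref{main} shows that the number of anchors needed on a data set $X$ lies between $\kappa_K(X)/m!$ and $\frac32\kappa_K(X)$. A small exact network exists only when the data lie on a union of small weight.

We now ask which bandwidth lets the network fit arbitrary values on a finite set $X$. Define the \emph{interpolation bandwidth} and the \emph{density} of $X$ by
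\[
K_*(X)=\min\{K:h_X(K)=|X|\},\qquad
\rho(X)=\sup_{\dim V\ge1}\Big(\frac{|X\cap V|}{\deg V}\Big)^{1/\dim V},
\]
where the supremum runs over surfaces.

\begin{thm}\label{interp}
Let $X\subset\PP^D$ consist of $N\ge2$ points, and put $\rho=\rho(X)$. Let $K\ge\max\{2,\rho\}$ and $m\ge1$ be integers with $N<\binom{\lceil K/2\rceil+m}{m}$. Then
\[
\rho-1\ \le\ K_*(X)\ \le\ \tfrac12m(m+1)K .
\]
In particular, with $L=\lfloor\log_2N\rfloor+1$, every such set satisfies
\[
\rho-1\ \le\ K_*(X)\ \le\ L^2\max\{\lceil\rho\rceil,\,2L\}.
\]
\end{thm}

If $N\le\rho^d$ and $\rho\ge2^{d+1}(d+1)!$, we may take $m=d+1$. Then $K_*$ and $\rho$ agree up to a factor depending only on $d$.

In general some logarithmic loss is unavoidable. For polynomial kernels, the grid $\{1,\dots,s\}^m$ with $s\ge2$ has density $s$, by Lemma~\ref{bez}(b), and interpolation degree $m(s-1)$.

The proof combines Theorem~\ref{proj} with a statement in $\PP^m$.

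\begin{prop}\label{AS}
Let $S\subset\PP^m$ be finite, and suppose that $|S\cap V|\le w_K(V)$ for every surface $V\subset\PP^m$. Then $h_S(E)=|S|$ for $E=\frac12m(m+1)K$.
\end{prop}

This follows from the method of Angehrn and Siu \cite{AS}. We include the argument because we know no reference for many points.

We use the following notions from \cite[Chapter 9]{La}. Let $\Delta=\prod\mathfrak a_i^{c_i}$ be a formal product of nonzero ideal sheaves on $\PP^m$, with rational $c_i>0$, where $\mathfrak a_i$ is generated by forms of degree $d_i$. Put $\deg\Delta=\sum c_id_i$. For a divisorial valuation $\nu$, write $\lambda(\nu)$ for its log discrepancy and $\nu(\Delta)=\sum c_i\nu(\mathfrak a_i)$.

We say $\Delta$ is \emph{klt} at $p$ if $\nu(\Delta)<\lambda(\nu)$ for every $\nu$ whose center contains $p$. It is \emph{lc} at $p$ if the weak inequalities hold. Both conditions are open in $p$ and can be checked on one log resolution. The non-klt locus $Z(\Delta)$ is the zero set of the multiplier ideal $\mathcal J(\Delta)$. We need two standard theorems.
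\begin{itemize}
\item \emph{Nadel vanishing} \cite[\S9.4]{La}. If $\deg\Delta<E+m+1$, then $H^1(\PP^m,\mathcal J(\Delta)\otimes\OO(E))=0$.
\item \emph{Semicontinuity} \cite[\S9.5]{La}. Let the ideals of $\Delta_t$ and a point $p_t$ vary algebraically over a smooth curve, with fixed exponents and with nonzero ideals on every fiber. If $p_t\in Z(\Delta_t)$ for all $t\ne0$, then $p_0\in Z(\Delta_0)$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{AS}]
Suppose the conclusion fails. Replace $S$ by a minimal subset whose features of degree $E$ are linearly dependent. Then any form of degree $E$ that vanishes at all but one point of $S$ vanishes on all of $S$.

Call $\Delta$ \emph{admissible} if $S\subset Z(\Delta)$ and the set $S_\Delta$ of points of $S$ at which $\Delta$ is lc is nonempty. It suffices to find an admissible $\Delta$ with $\deg\Delta<E+1$ such that some $p\in S_\Delta$ is an isolated point of $Z(\Delta)$. Indeed, Nadel vanishing then gives a form of degree $E$ that vanishes on $Z(\Delta)\setminus\{p\}$ but not at $p$, which is a contradiction.

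Fix a small rational $\eta>0$. Below, $\mu$ denotes a large integer, chosen anew at each step.

\emph{First step.} Since $|S|\le K^m$, a dimension count gives a nonzero form $g$ of degree $\lceil(K+\eta)\mu\rceil$ with multiplicity at least $\mu$ at each point of $S$. Let $c$ be the least exponent for which $(g)^c$ is non-klt at every point of $S$. Then $c\le m/\mu$, and $(g)^c$ is admissible. Its degree is at most $mK+O(\eta)$, and its non-klt locus has dimension less than $m$.

\emph{Inductive step.} Let $\Delta$ be admissible. Let $Z=Z_1\cup\dots\cup Z_s$ be the union of the components of $Z(\Delta)$ that meet $S_\Delta$. Put $v_i=\dim Z_i$ and $v=\max v_i$. If some $v_i$ is zero, we stop. Otherwise we construct an admissible $\Delta'$ with
\[
\deg\Delta'\le\deg\Delta+vK+O(\eta),
\]
for which the corresponding union has dimension less than $v$.

Assign each $p\in S_\Delta$ to one component $Z_i$ through it. Choose a smooth pointed curve with parameter $t$, and points $p_t\in Z_i$ depending algebraically on $t$, such that $p_0=p$ and $p_t$ is a general point of $Z_i$ for $t\ne0$. In particular $p_t$ is a smooth point of $Z$.

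At most $\deg Z_i\cdot K^{v_i}$ points are assigned to $Z_i$. Vanishing to order $\mu$ along $Z_i$ at a smooth point imposes $\binom{\mu+v_i-1}{v_i}$ linear conditions. On the other hand,
\[
h_{Z_i}(\ell)=\deg Z_i\cdot\ell^{v_i}/v_i!+O(\ell^{v_i-1}).
\]
So for large $\mu$ there is a form $g_{i,t}$ of degree $\ell=\lceil(K+\eta)\mu\rceil$ whose restriction to $Z_i$ is nonzero and vanishes to order $\mu$ at all assigned points $p_t$, $t\ne0$. Solve this linear system over the function field of the curve, rescale the solution, and shrink the curve. Then $g_{i,t}$ is regular in $t$, and $g_{i,0}$ is still nonzero on $Z_i$.

Take forms $e_i$ of a common degree $\ell_0$, independent of $\mu$, such that $e_i$ vanishes on all components of $Z$ except $Z_i$ and does not vanish on $Z_i$. Put
\[
\mathfrak b_t=\mathcal I_Z+\Big(\sum_ie_i\,g_{i,t}\Big).
\]
For large $\mu$ this ideal is generated by forms of degree $\ell+\ell_0$. The zero set of $\mathfrak b_0$ has dimension less than $v$. At each $p_t$ with $t\ne0$ we have $\mathfrak b_t\subset\mathcal I_Z+\mm_{p_t}^\mu$.

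Put $c=(v+\eta)/\mu$. We claim that $\Delta^{1-\delta}\mathfrak b_0^c$ is non-klt at every $p\in S_\Delta$ when $\delta>0$ is small and rational. On a log resolution there is a prime divisor $\mathcal E$ with center $Z_i$ and $\operatorname{ord}_{\mathcal E}(\Delta)\ge\lambda(\mathcal E)$. For $t\ne0$, the point $p_t$ is the image of a point of $\mathcal E$ that lies on no other exceptional divisor and at which $\mathcal E\to Z_i$ is a submersion.

At that point take a local equation $y_0$ of $\mathcal E$, and functions $y_1,\dots,y_{v_i}$ pulled back from local coordinates of $Z_i$ centered at $p_t$. Let $\nu$ be the monomial valuation with weight $\mu$ on $y_0$ and weight $1$ on $y_1,\dots,y_{v_i}$. Its center in $\PP^m$ is $p_t$, and
\[
\lambda(\nu)=\mu\lambda(\mathcal E)+v_i,\qquad
\nu(\Delta)\ge\mu\lambda(\mathcal E),\qquad
\nu(\mathfrak b_t)\ge\mu .
\]
Therefore
\[
\lambda(\nu)-\nu(\Delta^{1-\delta}\mathfrak b_t^c)\le v_i+\delta\mu\lambda(\mathcal E)-(v+\eta)<0
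\]
for small $\delta$, uniformly in $t\ne0$. Semicontinuity proves the claim.

Take $\delta$ so small that $\Delta^{1-\delta}$ also remains non-lc at every point of $S\setminus S_\Delta$. Near each point of $S_\Delta$ it is klt. Let $c'\in(0,c]$ be the least exponent for which $\Delta'=\Delta^{1-\delta}\mathfrak b_0^{c'}$ is non-klt at every point of $S_\Delta$.

Then $\Delta'$ is lc at one of these points, so it is admissible, and $S_{\Delta'}\subset S_\Delta$. Near $S_\Delta$, the locus $Z(\Delta')$ lies in the zero set of $\mathfrak b_0$, so it has dimension less than $v$ there. The degree has grown by at most $c(\ell+\ell_0)=vK+O(\eta)$. This completes the inductive step.

The dimension $v$ drops at every step. The process therefore stops with degree at most $(1+\dots+m)K+O(\eta)$, which is less than $E+1$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{interp}]
Let $V$ have dimension $v\ge1$. The features of degree $K_*\ge1$ of the points of $X\cap V$ are independent. Lemma~\ref{bez}(c) gives
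\[
|X\cap V|\le\deg V\cdot K_*^v+v\le\deg V\cdot(K_*+1)^v ,
\]
which is the lower bound.

Since $K\ge\rho$, every surface $V$ contains at most $w_K(V)$ points of $X$. Hence $\kappa_K(X')=|X'|$ for all $X'\subset X$. Condition \eqref{H} holds because $h_X\le N$. By Theorem~\ref{proj}, a generic projection to $\PP^m$ satisfies $\kappa_K(AX')=|X'|$ for all $X'\subset X$.

Applying this to the points that project into a surface $V\subset\PP^m$ gives $|AX\cap V|\le w_K(V)$. Proposition~\ref{AS} then yields $h_X(E)\ge h_{AX}(E)=N$ for $E=\frac12m(m+1)K$.

For the last assertion take $m=L$ and $K=\max\{\lceil\rho\rceil,2L\}$, and use $\binom{2L}{L}\ge2^L>N$.
\end{proof}

\section{Conclusion}

We have shown that the exact low-rank model for band-limited features is equivalent to the model of a union of complex algebraic surfaces. The loss is a factorial in the effective dimension defined by \eqref{H}, and it does not involve the ambient dimension. The null space of the feature matrix defines a union whose weight is optimal up to that loss. The same projection argument determines the interpolation bandwidth of any finite set from its density, up to logarithmic factors. The results do not address numerical rank, and a version for noisy data remains open.

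\end{document}
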